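# THE MEMORY COST OF CONDITIONAL BETS IN TOURNAMENT MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Goel and Pennock showed that the logarithmic market scoring rule (LMSR) for an $n$-team single-elimination tournament can be run with $O(n^3)$ arithmetic operations per trade, in a language that mixes ordinary and conditional bets. We show that this guarantee has no counterpart at bounded precision. After a large number $T\ge n$ of trades of one fixed size, quoting a price to within $0.4$ requires $\Theta(T\log n)$ bits of memory in the worst case, even with randomization and unlimited computation. Thus keeping the list of all orders is optimal up to a constant factor. For any fixed language whose conditions can themselves be traded, LMSR needs $O(\log T)$ bits if a certain dependency graph is acyclic, and $\Theta(T)$ bits otherwise. If fractional orders are allowed, then already with four teams every arbitrage-free cost function with bounded loss needs $\Omega(T)$ bits. Finally, when $n$ is part of the input and trades multiply the odds by rational factors, deciding whether an exact LMSR price exceeds $1/2$ is PosSLP-complete.

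*Key words and phrases.* Combinatorial markets, conditional securities, logarithmic market scoring rule, space lower bounds, tournaments.

## 1. Introduction

A market-maker for ordinary securities has little to remember. Its prices depend only on how many shares of each security it has sold, so a few counters summarize any amount of trading. A conditional bet is different. It is refunded when its condition fails, and the refund depends on the price at the time of purchase. Past prices therefore become part of the market-maker's position, and they affect future prices.

Chen, Goel and Pennock [5] gave a tractable market for single-elimination tournaments with three types of security:

- *winner bets*, that team $i$ wins game $k$;
- *advancement bets*, that team $i$ wins game $k$, given that it plays in that game;
- *matchup bets*, that team $i$ beats team $j$, given that they meet.

Their algorithm keeps a Bayesian network with $O(n^2)$ real parameters and updates it in $O(n^3)$ operations. Neither bound depends on the number $T$ of trades so far. It is natural to expect that $O(\log T)$ bits per parameter would be enough to follow the prices approximately.

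In this paper we show that no such implementation exists, whatever data structure it uses. The reason is visible with four teams. Suppose an agent buys "team 1 wins the final, given that it gets there" and sells the same amount of "team 1 wins the final." What remains is a position on team 1 reaching the final, and its size depends on who the opponent is likely to be. The same pair of trades for team 3 makes the other semifinal depend on the first. Alternating the two magnifies small differences exponentially. An agent can therefore store a long message in the low-order digits of one price and later recover it from rough quotes.

For LMSR with trades of one fixed size, the memory needed to quote within $0.4$ is $\Theta(T\log n)$ for large $T\ge n$ (Theorem 3.4). With at least eight teams, winner bets alone and matchup bets alone are the only combinations of the three types that avoid linear growth in $T$ (Theorem 3.3). For general languages whose conditions can be traded, linear growth occurs exactly when there is a cycle of dependence among the conditional securities (Theorem 3.2). Changing the cost function does not help: with fractional orders, every arbitrage-free cost function with bounded loss needs $\Omega(T)$ bits for four teams (Corollary 3.2). Exact LMSR prices can have exponentially many digits, and comparing one with $1/2$ is as hard as finding the sign of an arbitrary arithmetic circuit (Theorem A.1).

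These are worst-case results for orders that specify a number of shares. They do not contradict the operation count in [5], which is for real arithmetic. An operator who rounds after each trade can still run a useful market. However, its quotes can be wrong by $0.4$, relative to the market as defined, after a number of trades linear in the word length.

**Related Work.** Hanson [8] introduced LMSR and its conditional bets. Pennock and Xia [13] extended the method of [5] to decomposable Bayesian networks, and Sun et al. [15] implemented conditional trades with junction trees. These works count arithmetic operations. Dudík et al. [6] gave logarithmic-time market-makers for intervals. The closest lower bounds are the #P-hardness results of [4; 5], which concern richer languages, and the bounds of Hossain, Wang and Yu [9], which concern unconditional securities and grow with the number of outcomes. Ours grow with the number of trades and hold on eight outcomes. Path dependence has been discussed for automated market-makers in decentralized finance [16], and chaos for multiplicative weights in games [12]. We know of no earlier memory lower bound for conditional bets.

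We use the cost-function framework of Abernethy, Chen and Vaughan [1]. Recovering digits by repeated stretching is the idea behind Smale's horseshoe [14] and Moore's simulation of machines by dynamical systems [11]. The final step of each memory bound is the augmented indexing argument [3; 10]. PosSLP was introduced by Allender et al. [2], and Etessami and Yannakakis [7] used it to show hardness of comparing probabilities.

Section 2 sets up the model. Section 3 proves the memory bounds. Appendix A treats exact prices, and Appendix B contains two deferred proofs.

## 2. Preliminaries

### 2.1. Prediction Markets.

Let $\Omega$ be a finite outcome space. A *security* is a pair $A|B$ with $A\subset B\subset\Omega$ and $B\ne\emptyset$. If $B=\Omega$, it is *unconditional* and is written $A$. A *language* is a finite list of securities. The *state* of the market is a function $q:\Omega\to\mathbb R$ giving the shares held on each outcome. It lies in the space $V$ spanned by the constants and the indicators $1_A,1_B$ of the listed securities. The market opens at $q=0$.

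#### 2.1.1. *Cost Functions.*

An (arbitrage-free) *cost function* is a map $C:V\to\mathbb R$, together with a distribution $P_q$ on $\Omega$ for each $q$, such that

$$C(q')\ge C(q)+\mathbb E_{P_q}[q'-q]\qquad(q,q'\in V).\tag{2.1}$$

Thus $C$ is convex, monotone and 1-Lipschitz in the supremum norm. States that differ by a constant are given the same $P_q$ and are identified. The price of $A|B$ is $P_q(A|B)$. The *loss is bounded* by $L>0$ if $C(q)-C(0)\ge\max q-L$ for all $q$.

LMSR, with the liquidity scaled to 1, has $C(q)=\log Z_\Omega(q)$ and $P_q(B)=Z_B(q)/Z_\Omega(q)$. Here $Z_B(q)=\sum_{\omega\in B}e^{q(\omega)}$ is the *weight* of $B$. Its loss is bounded by $\log|\Omega|$.

**Lemma 2.1.** *If the loss is bounded by $L$, the outcomes with $q(\omega)\le\max q-20L$ have total probability at most $0.05$ under $P_q$.*

*Proof.* Taking $q'=0$ in (2.1) gives $\mathbb E_{P_q}[\max q-q]\le L$. Apply Markov's inequality. □

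#### 2.1.2. *Conditional Trades.*

A trade of $s$ shares of $A|B$ replaces $q$ by

$$q'=q+s1_A-f1_B,$$

where the *deposit* $f$ lies between $0$ and $s$ and satisfies $C(q')=C(q)$. Such an $f$ exists by monotonicity and continuity. If there are several, any fixed rule may choose one. An unconditional trade simply adds $s1_A$. For LMSR,

$$f=\log\bigl(1+(e^s-1)P_q(A|B)\bigr)=\log Z_B(q+s1_A)-\log Z_B(q),\tag{2.2}$$

which is the rule of [5, Section 2.1.2]. This trade multiplies the odds of $A$ within $B$ by $e^s$ and preserves the weight of $B$. The opposite trade undoes it.

Throughout, $\Delta>0$ is an arbitrary fixed trade size and $\lambda=e^\Delta$. A *lot* is a trade of $\pm\Delta$ shares, and a *move* is a fixed finite sequence of lots.

#### 2.1.3. *Tournaments.*

The number $n$ of teams is a power of two, and teams are numbered in bracket order. An outcome has one bit per game, telling which side supplied the winner. Advancement and matchup bets on first-round games are unconditional.

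A *section* is a subtree of the bracket. Suppose $q$ is a function of the bits of a section plus a function of the other bits. Then, under LMSR, trades within the section preserve this form and are priced as in a stand-alone tournament. In particular, LMSR lower bounds pass from smaller tournaments to larger ones.

### 2.2. Memory.

An algorithm *tracks* a market if it solves the following problem. It receives at most $T$ admissible trades, one at a time, followed by the name of a listed security. For each such input, it must output the price of that security to within $0.4$ with probability at least $2/3$. Its *memory* is the number of bits it retains between inputs. It knows $T$, and has unlimited computation and free access to a random string. All our upper bounds are deterministic and achieve error $1/T$.

**Lemma 2.2** (augmented indexing [3; 10]). *Alice sends Bob an $S$-bit message about $X\in\{0,1\}^m$, using shared randomness. Suppose that for every $X$ and $i$, Bob can find $X_i$ with probability at least $2/3$ from the message, $i$ and $X_1,\dots,X_{i-1}$. Then $S\ge0.08m$.*

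*Proof.* Take $X$ uniform. By Fano's inequality, $X_i$ has entropy at most $0.92$ given the earlier bits, the message and the randomness. By the chain rule, the message carries at least $0.08m$ bits of information about $X$. □

## 3. The Memory Cost of Conditional Bets

Section 3.1 shows how trades can read the digits of a state and deduces a bound for every cost function. Section 3.2 proves the dichotomy for LMSR, and Section 3.3 gives the tight bounds for tournaments. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

### 3.1. A Lower Bound for Every Cost Function.

Fix a state $q^0$ and events $B_1,\dots,B_k$, where $k\ge2$ and indices are taken modulo $k$. For $x\in\mathbb R^k$ put $q(x)=q^0+\sum_jx_j1_{B_j}$, and let $e_j$ be the $j$th unit vector. These data form a *ring* if there are numbers $0<\delta\le R$ and $D>0$ such that, with $Q=[-R,R]^k$, the following hold for each $j$.

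- **(R1)** For each sign, some move takes every $q(x)$ to $q(x\pm\delta e_j)$.
- **(R2)** Some move takes every $q(x)$ with $x\in Q$ to $q(x+g_j(x)e_j)$, where $g_j$ is Lipschitz on $Q$. On every path in $Q$ joining the faces $x_{j-1}=-R$ and $x_{j-1}=R$, the function $g_j$ takes two values at least $2D+10R$ apart.
- **(R3)** There are a move and a listed security with the following property. If the move starts at $q(x)$, where $|x_i|\le R$ for $i\ne j$, then the resulting price is at least $0.95$ when $x_j\ge D$, and at most $0.05$ when $x_j\le-D$.

Lemma 3.1 says that a ring reads one bit of $x_1$ for every constant number of lots. Lemma 3.2 then constructs rings from bounded loss.

**Lemma 3.1.** *For every ring there is a constant $\kappa$ with the following property. To each binary string $w$ one can assign an interval $J_w$, a sequence $S_w$ of at most $\kappa(|w|+1)$ lots, and a listed security $E_w$, such that:*

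1. *$J_{w0},J_{w1}\subset J_w\subset[-R,R]$, and $J_w$ has length at least $2R\cdot2^{-\kappa|w|}$.*
2. *If $S_w$ is executed from $q(se_1)$, the price of $E_w$ is at most $0.05$ for $s\in J_{w0}$ and at least $0.95$ for $s\in J_{w1}$.*

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant for all the maps $x\mapsto x+g_j(x)e_j$ on $Q$. By induction we construct $J_w$ and a sequence $S'_w$ of $O(|w|)$ lots that takes $q(se_1)$ to $q(z_w(s))$ for all $s\in J_w$. Here $z_w:J_w\to Q$ will be a $\Lambda^{|w|}$-Lipschitz path joining two opposite faces of $Q$, which gives the length bound. For the empty string, take $J_w=[-R,R]$ and $z_w(s)=se_1$.

Suppose $z_w$ joins the faces $x_{j-1}=\pm R$. Append the move (R2) for $j$. Only the $j$th coordinate changes, and it now ranges over an interval of length at least $2D+8R$. Since $g_j$ is bounded, a bounded number of moves (R1) shift this interval so that it contains $[-D-3R,D+3R]$. Call the sequence so far $S$, and call the resulting $j$th coordinate $u(s)$.

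Choose a multiple $a$ of $\delta$ in $[D+R,D+2R]$. By continuity, $J_w$ has closed subintervals $J_{w1}$ and $J_{w0}$ that $u$ maps onto $[a-R,a+R]$ and $[-a-R,-a+R]$, respectively. Then $u\ge D$ on the first and $u\le-D$ on the second. So (2) holds when $S_w$ is $S$ followed by the move (R3), and $E_w$ is the security in (R3).

Let $S'_{w1}$ and $S'_{w0}$ be $S$ followed by the translations $-ae_j$ and $+ae_j$, respectively. The new paths lie in $Q$, join the faces $x_j=\pm R$, and are $\Lambda^{|w|+1}$-Lipschitz. □

**Corollary 3.1.** *Suppose a market has a ring. Suppose also that for every $s\in[-R,R]$ and $1\le m\le T$, some $O(m)$ admissible trades lead from the opening state to $q(s'e_1)$ with $|s'-s|=O(2^{-m})$. Then tracking the market requires $\Omega(T)$ bits.*

*Proof.* Let Alice hold a string $X$ of length $\lfloor cT\rfloor$, for a small constant $c$. She feeds the algorithm trades leading to $q(s'e_1)$ with $s'\in J_X$, and sends Bob its memory. Bob knows a prefix $w$ of $X$. He continues with $S_w$ and asks for the price of $E_w$. A quote within $0.4$ determines the next bit. For small $c$, at most $T$ trades are used, so Lemma 2.2 applies. □

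Say that $A|B$ *hinges on* an event $B'$ if there is an integer combination $\varphi$ of indicators of listed unconditional securities whose set $U$ of maximizers has two properties: $U\subset B$, and the events $A$ and $B'$ cut $U$ into the same two nonempty parts.

Call two conditional securities $A_1|B_1$ and $A_2|B_2$ *interlocked* if each hinges on the condition of the other, and $A_1,B_1,A_2,B_2$ are all listed as unconditional securities. This property does not involve the cost function.

**Lemma 3.2.** *If $A_1|B_1$ and $A_2|B_2$ are interlocked, then $q^0=0$ and $B_1,B_2$ form a ring under every cost function with bounded loss.*

*Proof.* Put $\delta=\Delta$, $R=20L+\Delta$ and $D=2R$. A lot of $B_j$ gives (R1).

For (R3), use the empty move and the security $B_j$. Hinging implies $\emptyset\ne B_j\ne\Omega$. If $x_j\ge D$, every outcome outside $B_j$ is at least $D-R\ge20L$ below the maximum, so Lemma 2.1 applies. The case $x_j\le-D$ is symmetric.

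For (R2), write $A|B$ for $A_j|B_j$ and $B'$ for $B_{j-1}$, and take $\varphi$ and $U$ from the definition of hinging. Choose integers $K$ and $M$ with

$$0.9K\Delta\ge14R,\qquad M\Delta\ge20L+2R+(K+1)\Delta.$$

The move first adds $M\Delta\varphi$ to the state. Then, $K$ times, it buys a lot of $A|B$ and sells a lot of $A$. Finally it removes $M\Delta\varphi$. The net effect is to subtract the sum of the $K$ deposits from $x_j$.

Before and after each conditional trade, for any trial deposit in $[0,\Delta]$, the state has the form

$$M\Delta\varphi+y1_B+x_{j-1}1_{B'}+t1_A,\qquad |y|\le R+K\Delta,\quad t\in\{0,\Delta\}.\tag{3.1}$$

In such a state, every outcome outside $U$ is at least $20L$ below the maximum, so $B$ has probability at least $0.95$.

By (2.1), the expression $C(q+\Delta1_A-f1_B)-C(q)$ therefore decreases in $f\in[0,\Delta]$ at rate at least $0.95$. It is 2-Lipschitz in $q$. Hence each deposit is unique and is 3-Lipschitz in the state, and $g_j$ is Lipschitz.

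Now let $|x_{j-1}|=R$. The function (3.1) is constant on each of the two parts of $U$, and the two values differ by at least $R-\Delta=20L$. The sign of $x_{j-1}$ decides which is larger. By Lemma 2.1, on one face $A$ has probability at least $0.95$ in all states (3.1), and on the other face $B\setminus A$ does.

Applying (2.1) in both directions to a purchase $q\to q'$ of one lot gives

$$\Delta P_q(A|B)\le f\le\Delta P_{q'}(A|B).$$

So all deposits are at least $0.95\Delta$ on one face and at most $0.05\Delta$ on the other. The values of $g_j$ on the two faces differ by at least $0.9K\Delta\ge2D+10R$. □

A *fractional order* is a trade of $\Delta a/p$ shares, where $a$ and $p\ge1$ are integers with $|a|\le p\le T^2$. It takes $O(\log T)$ bits to state.

**Theorem 3.1.** *Fix a language containing two interlocked securities, and any cost function with bounded loss. If fractional orders are admissible, tracking the market requires $\Omega(T)$ bits. This holds even for sequences along which the state stays in a bounded set independent of $T$.*

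*Proof.* We verify the hypothesis of Corollary 3.1 for the ring of Lemma 3.2. The first $m\le T$ primes are at most $T^2$, and their product $N$ is at least $2^m$. By the Chinese remainder theorem, every multiple of $1/N$ is congruent modulo 1 to a sum $\sum_pa_p/p$ over these primes, with $0\le a_p<p$.

So $m$ fractional orders on $B_1$, followed by $O(1)$ lots, bring $x_1$ within $\Delta2^{-m}$ of any $s\in[-R,R]$. Replacing $a_p$ by $a_p-p$ when needed keeps the partial sums in $[0,1)$. The sequences of Lemma 3.1 return to $Q$ after every bounded number of lots, so the state stays bounded throughout. □

**Corollary 3.2.** *Consider a tournament with $n\ge4$ teams that offers winner and advancement bets and admits fractional orders. Under every cost function with bounded loss, tracking requires $\Omega(T)$ bits. The constant may depend on the cost function.*

*Proof.* Let $B_1$ and $B_2$ be the events that teams 1 and 3, respectively, win their first games. Let $A_1$ and $A_2$ be the events that they win the second-round game. The function

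$$\varphi=1_{B_1}+1_{A_1}+2\cdot1_{A_2}-1_{B_2}$$

equals 2 if team 1 beats team 4 or team 3 beats team 1, and is at most 1 otherwise. Both cases lie in $B_1$. The first lies in $A_1\setminus B_2$ and the second in $B_2\setminus A_1$. So $A_1|B_1$ hinges on $B_2$, and by symmetry $A_2|B_2$ hinges on $B_1$. □

Fractional orders cannot be dropped from a statement about all cost functions. For $C(q)=\max q$, with deposit $\max_B(q+s1_A)-\max_Bq$, lots keep the state in $\Delta\mathbb Z^\Omega$, and $O(\log T)$ bits suffice. For LMSR, we show next that lots are enough.

### 3.2. A Dichotomy for the Logarithmic Rule.

The *dependency graph* of a language has the conditional securities as its vertices. There is an edge from $A|B$ to $A'|B'$ if, at some $q\in V$, adding a multiple of $1_B$ changes the LMSR price of $A'|B'$. The graph has no loops.

**Lemma 3.3.** *Consider LMSR. Suppose that $q^0$ can be reached by lots, that (R1) holds for some $\delta$, and that for every $R$ condition (R3) holds for some $D$. Suppose also that for each $j$ some move takes every $q(x)$ to $q(x+F_j(x_{j-1})e_j)$, where $F_j$ is Lipschitz and $|F_j(t)|\asymp e^{-t}$ for $t\ge0$. Then tracking $T$ lots requires $\Omega(T)$ bits.*

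*Proof.* Choose $R\ge\delta$ so large that $F_j(0)\ne F_j(R)$ for all $j$, and then choose $D$. Enough repetitions of the given move satisfy (R2), so we have a ring. Under LMSR, every move can also be reversed.

To reach $x_1\approx s$, start at $q^0$ and step $x_k$ through the values $l\delta$, for $l=0,1,2,\dots$. At step $l$, use the move for $j=1$ or its reverse to bring $x_1$ within $|F_1(l\delta)|$ of $s$. Consecutive values of $|F_1(l\delta)|$ have bounded ratio, so each step takes $O(1)$ moves. After $O(m)$ steps, the error is at most $2^{-m}$. Return $x_k$ to zero and apply Corollary 3.1. □

**Theorem 3.2.** *Fix a language and consider LMSR.*

1. *If the dependency graph is acyclic, then $O(\log T)$ bits suffice to track $T$ lots or fractional orders.*
2. *If the graph has a cycle, and the condition of every conditional security is listed as an unconditional security, then tracking $T$ lots requires $\Theta(T)$ bits.*

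*Proof.* Part (1) is proved in Appendix B. The upper bound in (2) comes from storing the orders.

For the lower bound, let $c_j=A_j|B_j$, $1\le j\le k$, be a shortest cycle. It has no chords. So for any $q^0$, the price of $c_j$ at $q(x)$ depends only on $x_{j-1}$.

We first choose a reachable $q^0$ at which none of these prices is constant. Since the conditions are listed, every state can be written, up to a constant, as $\sum_c\theta_c1_{A_c}$, with one coordinate for each listed security $c=A_c|B_c$. The derivative of the price of $c_j$ in the direction $1_{B_{j-1}}$ is a nonzero rational function of the variables $e^{\theta_c}$. Let $\Pi$ be the product of the $k$ numerators.

A nonzero polynomial cannot vanish on a product of infinite sets. So we can fix the coordinates of the conditional securities in $\Delta\mathbb Z$ in such a way that $\Pi$ remains a nonzero polynomial in the other variables. Execute the corresponding lots. Their deposits shift only the coordinates of unconditional securities. Unconditional lots then reach a state $q^0$ with $\Pi\ne0$.

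By (2.2), the deposit for one lot of $c_j$ at $q(x)$ is $f_j(x_{j-1})$, where

$$f_j(t)=\log\frac{\alpha+\beta e^t}{\alpha'+\beta'e^t}.$$

Here $\alpha'$ and $\beta'$ are the weights of $B_j\setminus B_{j-1}$ and $B_j\cap B_{j-1}$ at $q^0$, and $\alpha$ and $\beta$ are their weights at $q^0+\Delta1_{A_j}$. Since $f_j$ is not constant, all four numbers are positive and $\alpha\beta'\ne\alpha'\beta$. Hence $f_j'$ is bounded, has constant sign, and satisfies $|f_j'(t)|\asymp e^{-t}$ for $t\ge0$.

Now buy a lot of $c_j$, buy a lot of $B_{j-1}$, sell a lot of $c_j$, and sell a lot of $B_{j-1}$. By (2.2), the two conditional deposits are $f_j(x_{j-1})$ and $-f_j(x_{j-1}+\Delta)$. This move therefore adds $F_j(x_{j-1})$ to $x_j$, where

$$F_j(t)=f_j(t+\Delta)-f_j(t).$$

Lots of $B_j$ give (R1), and the price of $B_j$ gives (R3). Lemma 3.3 applies. □

When every event can be traded, Theorems 3.1 and 3.2 together determine which conditional bets a cost-function market can offer with small memory.

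**Corollary 3.3.** *Suppose every event is listed as an unconditional security, every conditional security $A|B$ has $\emptyset\ne A\ne B$, and fractional orders are admissible. If every two conditions are nested or disjoint, LMSR can be tracked with $O(\log T)$ bits. Otherwise, every cost function with bounded loss requires $\Omega(T)$ bits.*

*Proof.* An edge from $A|B$ to $A'|B'$ requires $B$ to cut $B'$ into two nonempty parts. In the first case this forces $B\subsetneq B'$, so the graph is acyclic.

In the second case, there are securities $A_1|B_1$ and $A_2|B_2$ whose conditions cut each other. The events $A_1$ and $B_2$ divide $B_1$ into a $2\times2$ table with no empty row or column. One diagonal of this table has both cells nonempty, so some $\omega,\omega'\in B_1$ are separated by both events. Taking $\varphi=1_{\{\omega,\omega'\}}$ shows that $A_1|B_1$ hinges on $B_2$. By symmetry, the two securities are interlocked. □

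### 3.3. Betting on Tournaments.

We return to the three types of bet in [5]. The combination of winner and matchup bets needs its own argument, because the event that two teams meet is not listed. It turns out that four trades create a bet on this event.

**Theorem 3.3.** *Fix $n\ge8$, and let the language consist of one or more of the three types. Under LMSR, tracking $T$ lots takes $O(\log T)$ bits for winner bets alone or matchup bets alone. It takes $\Theta(T)$ bits in each of the other five cases. When advancement bets are offered, the lower bound also holds for $n=4$.*

*Proof.* For winner bets alone, the net numbers of lots determine the state. For matchup bets alone, a trade multiplies the odds of its own matchup by $\lambda^{\pm1}$ and leaves all other matchups unchanged [5, Theorem 3.4 and Corollary 3.6]. So $O(n^2)$ counters suffice in both cases. Storing the orders gives $O(T)$ in the remaining cases, each of which contains one of the following two languages.

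*Advancement bets.* Use the sublanguage $B_1,B_2,A_1|B_1,A_2|B_2$ from the proof of Corollary 3.2. At the state $x1_{B_1}+y1_{B_2}+s1_{A_1}+t1_{A_2}$, the odds of $A_1|B_1$ are

$$e^s(e^y+1)/(e^{y+t}+1).$$

They depend on $y$ when $t\ne0$. By symmetry there is a cycle of length two, and Theorem 3.2 applies.

*Winner and matchup bets.* We apply Lemma 3.3 with $q^0=0$, $B_1=\{1\text{ meets }3\}$ and $B_2=\{5\text{ meets }7\}$. Let $E$ be the bet that team 1 wins its second-round game. Let $c$ be the matchup bet that 1 beats 3, and let $p$ be its current price.

Trade one lot at a time: buy $E$, sell $c$, sell $E$, buy $c$. Outside $B_1$, these trades cancel. Inside $B_1$, each consecutive pair restores the odds and rescales the weight. Altogether, every outcome in $B_1$ is multiplied by

$$(\lambda p+1-p)(\lambda^{-1}p+1-p)=1+\mu p(1-p),\qquad\mu=\lambda+\lambda^{-1}-2>0.$$

At $q(x)$ we have $p=1/2$. This move and its reverse give (R1) with $\delta=\log(1+\mu/4)$.

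Next, make the same four trades while temporarily holding one lot on each of teams 1 and 5 to win the third-round game. The probability at $q(x)$ that team 5 reaches this game is

$$v=\frac{e^{x_2}+1}{2(e^{x_2}+3)}.$$

With $\tau=1+(\lambda-1)v$, the temporary lots make the price of $c$ equal to

$$p=\frac{\lambda+\tau}{\lambda+1+2\tau}>\frac12.$$

The move adds $G(x_2)=\log(1+\mu p(1-p))$ to $x_1$. As a function of $v\in[0,1]$, this quantity has a nowhere vanishing derivative. Also, $dv/dx_2=e^{x_2}/(e^{x_2}+3)^2$. Hence $F_1(t)=G(t+\delta)-G(t)$ is Lipschitz, and $|F_1(t)|\asymp e^{-t}$ for $t\ge0$. To add $F_1(x_2)$ to $x_1$, raise $x_2$ by $\delta$, make the move, lower $x_2$, and make the reverse move.

For (R3), sell $M$ lots on team 1 to win its first game. The odds of that bet become $\lambda^{-M}(e^{x_1}+1)/2$, so it suffices to take $M$ large and then $D$ large. The moves for $j=2$ are symmetric. □

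So far, each trade stores a constant number of bits. An order also names a team, and this choice carries about $\log n$ bits. Lemma 3.4 uses it to write many numbers at once.

A *pod* is a four-team section. For a pod $a$, let $B^a$ be the event that its first team wins its first game.

**Lemma 3.4.** *Fix $R>0$. Consider LMSR with $N=2^{r+1}\ge64$ teams, and choose $r$ pods in the right half of the bracket. For any $s_1,\dots,s_r\in[-R,R]$ and $m\ge1$, some $O(m+rN^2)$ lots of winner and advancement bets lead from the opening state to*

$$q_{\mathrm{left}}+\sum_{a=1}^rs'_a1_{B^a},\qquad|s'_a-s_a|\le2^{-m},$$

*where $q_{\mathrm{left}}$ depends only on games in the left half. The implied constant depends only on $\Delta$ and $R$.*

The proof is in Appendix B.

**Theorem 3.4.** *Consider LMSR with winner and advancement bets, with or without matchup bets. For all sufficiently large $T$ and all $4\le n\le T$, tracking $T$ lots requires $\Theta(T\log n)$ bits. The constants depend only on $\Delta$.*

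*Proof.* There are $O(n^2)$ securities, so the list of orders takes $O(T\log n)$ bits.

For the lower bound, let $N$ be the largest power of two not exceeding $\min(n,T^{1/3})$. If $N<64$, then $n<64^3$, and the four-team bound of Theorem 3.3 suffices. Otherwise, work in a section of $N$ teams. Then $r=\log_2N-1=\Omega(\log n)$ and $rN^2=o(T)$.

By Lemma 3.2 and the proof of Corollary 3.2, the four-team market has a ring with $q^0=0$, whose first event is that team 1 wins its first game. Take its radius $R$ and its intervals $J_w$.

Let Alice hold $r$ strings $X^1,\dots,X^r$, each of length $\lfloor cT\rfloor$. By Lemma 3.4, she can reach a state with $s'_a\in J_{X^a}$ for every $a$, using $O(cT)+o(T)$ lots. Each chosen pod now behaves as a separate four-team market. Given a prefix $w$ of $X^a$, Bob executes $S_w$ in pod $a$ and reads the next bit from the price of $E_w$. For small $c$, the total is at most $T$ lots. Lemma 2.2, applied to the concatenated strings, gives $\Omega(rT)$ bits. □

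The sequences in Theorems 3.2–3.4 temporarily push some probabilities exponentially close to 0 or 1. Those in Theorem 3.1 do not, but they use fractional orders. We leave open whether the linear bound for LMSR holds under both restrictions at once.

## Appendix A. Exact Pricing

A *straight-line program* defines integers $g_0=1,g_1,\dots,g_m$, where each $g_t$ with $t\ge1$ is the sum, difference or product of two earlier terms. PosSLP is the problem of deciding whether $g_m>0$ [2]. Here we show that trades in the language of [5] can carry out such a program exactly.

Call a state *simple* if the weight of an outcome is $u_iu_j$, where $i$ and $j$ are its finalists and the $u_i$ are positive. The probability $\pi(i)$ that $i$ reaches the final is then $u_i$ divided by the sum of the $u$'s in its half.

**Lemma A.1.** *Consider LMSR in a simple state. Let $i$ be a team, and choose $\sigma_j\in\{0,\pm1\}$ for each team $j$ in the other half. Then $2+2\sum_j|\sigma_j|$ trades of size $\pm\log2$ multiply $u_i$ by*

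$$\frac32\Bigl(1+\frac19\sum_j\sigma_j\pi(j)\Bigr)$$

*and change nothing else.*

*Proof.* For each $j$ with $\sigma_j\neq0$, trade $\sigma_j\log2$ shares of the matchup bet that $i$ beats $j$. Its price becomes $1/2+\sigma_j/6$, and the weight of each possible pair of finalists is preserved. So the advancement bet on $i$ in the final has price

$$p=\frac12+\frac16\sum_j\sigma_j\pi(j).\tag{A.1}$$

Buy $\log2$ shares of the winner bet on $i$ in the final, and sell $\log2$ shares of the advancement bet. This multiplies every outcome in which $i$ is a finalist by $1+p$. Finally, reverse the matchup trades. □

**Theorem A.1.** *The following problem is polynomial-time many-one equivalent to PosSLP. The input consists of $n$ in unary, a sequence of winner, advancement and matchup trades whose sizes $s$ are given by rational numbers $e^s$, and a security. The question is whether the final LMSR price of that security exceeds $1/2$.*

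*Hardness holds when all trades have size $\pm\log2$. Moreover, $T$ such trades on $O(T)$ teams can produce a price whose reduced denominator has $2^{\Omega(T)}$ bits.*

*Proof.* We first reduce the problem to PosSLP. At all times, the weight of an outcome is a product over its games of numbers $w_{ij}$, where $i$ is the winner and $j$ the loser. A trade multiplies some of the $w_{ij}$ by rational functions of $e^s$ and the current price.

Let $Y_v(i)$ be the total weight of the results of the section ending in game $v$ in which team $i$ wins that game. If $v'$ is the subtree containing $i$ and $v''$ is the other, then

$$Y_v(i)=Y_{v'}(i)\sum_jw_{ij}Y_{v''}(j),$$

with value 1 at single teams. The weight of any event occurring in a security is computed in the same way, after setting some $w_{ij}$ to zero. So each price has an arithmetic circuit of polynomial size. Carrying numerators and denominators separately removes the divisions and gives a PosSLP instance.

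For hardness, call an ordered pair $(i^+,i^-)$ of teams in one half a *cell*. Its *value* is $(\pi(i^+)-\pi(i^-))/9$. Distinct cells will be disjoint. Let $x$ and $y$ be values of cells in one half, and take an unused cell in the other half. Two applications of Lemma A.1 to each of its teams can produce either of the following:

$$u_{i^+}=\tfrac94(1+x),\qquad u_{i^-}=\tfrac94(1\mp y);$$

$$u_{i^+}=\tfrac94(1+x)(1+y),\qquad u_{i^-}=\tfrac94(1+x+y).$$

In the first line, $y$ may be replaced by zero. In the second, $x$ and $y$ must come from distinct cells.

Writing in one half does not change $\pi$ in the other. We can therefore fill a whole layer of cells with values $(x\pm y)/(4Z)$, or a whole layer with values $xy/(4Z)$. Here $Z\ge1$ is the sum of the $u$'s in that half once the layer is complete.

We maintain cells in the left half whose values are a common positive multiple of $g_0,\dots,g_t$. One winner bet initializes the cell for $g_0$. Each of $g_0,\dots,g_{t+1}$ is a product of the form $g_a\cdot g_b$ or $(g_a\pm g_b)\cdot g_0$, with $a,b\le t$. A linear layer writes all these factors into separate cells in the right half. A product layer then writes their products into the left half. The whole program uses $O(m^2)$ teams and trades.

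Let $x$ be the final value of the cell for $g_m$. By (A.1), two more matchup trades give an advancement bet the price $1/2+3x/2$. This exceeds $1/2$ exactly when $g_m>0$.

For the last assertion, start from the initialized cell. Copy it into two cells in the other half, multiply the copies, and repeat this $m$ times. This uses $O(m)$ teams and trades, and gives $0<x\le9^{-2^m}$. The rational number $1/2+3x/2$ then has denominator at least $9^{2^m}/3$. □

## Appendix B. Proofs

**Proof of Theorem 3.2(1)**

*Proof.* Suppose there are $\ell$ securities. For each $c=A_c|B_c$, let $n_c$ be its net number of shares and $h_c$ its net deposit, with $h_c=0$ if $c$ is unconditional. Then

$$q=\sum_c(n_c1_{A_c}-h_c1_{B_c}).$$

The algorithm stores these numbers, computes each deposit from the stored state, and rounds to multiples of $\eta$ after each trade. The error in each $n_c$ is at most $E_0=T\eta$.

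List the conditional securities $c_1,c_2,\dots$ in topological order. Suppose $E_{i-1}\ge E_0$ bounds the errors in all the $n_c$ and in $h_{c_1},\dots,h_{c_{i-1}}$ at all times. A deposit for $c_i$ does not depend on $h_{c_j}$ for $j\ge i$. By (2.2), it is 2-Lipschitz in $q$. Its error is therefore at most $4\ell E_{i-1}$, and we may take $E_i=5\ell TE_{i-1}$.

All errors are thus at most $T\eta(5\ell T)^\ell$. Prices are Lipschitz in $q$, so $\eta=T^{-O(1)}$ gives error at most $1/T$ in every price. The stored numbers have magnitude $O(T)$, and hence take $O(\log T)$ bits. □

**Proof of Lemma 3.4**

*Proof.* Label the $2^r$ teams of the left half by the vectors $\sigma(i)\in\{0,1\}^r$. We will take $q_{\mathrm{left}}$ to equal $y_i$ when $i$ is the left finalist. Put

$$\pi(i)=\frac{e^{y_i}}{\sum_je^{y_j}},\qquad\pi_a=\sum_{i:\,\sigma_a(i)=1}\pi(i).$$

Initially $y=0$ and every $\pi_a=1/2$. We steer all the $\pi_a$ at once and then transfer them to the pods. All constants depend only on $\Delta$ and $R$.

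*Step 1: small increments.* Pick a team $z$ in the right half. Hold one lot on $z$ to win the final and $k$ lots on $z$ to reach it. Put $H=N/2-1$ and $v_k=\lambda^k/(\lambda^k+H)$.

For every left team $i$, whatever the value of $y$, the advancement bet on $i$ in the final has price $1/(2+(\lambda-1)v_k)$. The deposit for one lot is therefore

$$f_k=\log\Bigl(1+\frac{\lambda-1}{2+(\lambda-1)v_k}\Bigr).$$

Buying this lot at level $k+1$ and selling it at level $k$ increases $y_i$ by $f_k-f_{k+1}\asymp v_{k+1}-v_k$.

Let $k_0=O(\log N)$ be the least integer with $\lambda^{k_0}\ge H$, and let $d_l$ be the increment for $k=k_0+l$. Since

$$v_{k+1}-v_k=\frac{(\lambda-1)\lambda^kH}{(\lambda^{k+1}+H)(\lambda^k+H)},$$

there are positive constants with $c_1\lambda^{-l}\le d_l\le c_2\lambda^{-l}$ for all $l\ge0$.

*Step 2: steering.* We will keep the sum of all increments at most 1, so that $2/(eN)\le\pi(i)\le2e/N$. Increasing $y_i$ by $d$ replaces each $\pi_a$ by $(1-\varepsilon)\pi_a+\varepsilon\sigma_a(i)$, where

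$$\varepsilon=\frac{(e^d-1)\pi(i)}{1+(e^d-1)\pi(i)}\in\Bigl[\frac d{2N},\frac{10d}N\Bigr].$$

In particular, every $\pi_a$ stays within $10/N<1/4$ of $1/2$.

Given targets for the $\pi_a$, choose the team $i$ that has $\sigma_a(i)=1$ exactly when $\pi_a$ is below its target. An increment $d_l$ then moves every $\pi_a$ in the direction of its target, by an amount between $c_1\lambda^{-l}/(8N)$ and $\eta_l=10c_2\lambda^{-l}/N$.

An error larger than $\eta_l$ shrinks by at least the first amount, and an error at most $\eta_l$ remains at most $\eta_l$. So $K=\lceil80\lambda c_2/c_1\rceil$ such increments, choosing $i$ afresh each time, reduce all errors from $\lambda\eta_l$ to $\eta_l=\lambda\eta_{l+1}$.

Start at a constant level $l_1$ for which $Kc_2\sum_{l\ge l_1}\lambda^{-l}\le1$, and put $\gamma=N\lambda\eta_{l_1}$. This is a constant in $(0,1/8]$. Any targets within $\gamma/N$ of $1/2$ can then be reached to within $\eta_l$, using $O(l+\log N)$ lots. Afterwards, sell the temporary lots on $z$.

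*Step 3: transfer.* Fix a pod $a$, and let $j$ be its first team. Temporarily hold one lot on $j$ to win the final, and one lot on each left team with $\sigma_a(i)=1$ to win the final. Put $\tau=1+(\lambda-1)\pi_a$.

Summing over the left half and the result of the final gives the right finalist a factor proportional to $\tau+\lambda$ if it is $j$, and to $\tau+1$ otherwise. The winner of the pod reaches the final for a fraction $8/N$ of the settings of the intervening bits. Hence the advancement bet on $j$ in the second round, whose condition is $B^a$, has odds

$$1+\frac8N\cdot\frac{\lambda-1}{1+\tau}.$$

These odds do not depend on the positions in $B^1,\dots,B^r$. The deposit for one lot is thus a function $g(\pi_a)$, with $|g'|\asymp1/N$ on $[0,1]$.

Buy a lot of this advancement bet and sell a lot of the corresponding winner bet. Do this $K'$ times, and then sell the temporary lots. The result is a position of $-K'g(\pi_a)$ shares on $B^a$.

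Choose $K'\asymp N^2$ large enough that this position ranges over an interval of length at least $2R+\Delta$ as $\pi_a$ ranges over $[1/2-\gamma/N,\,1/2+\gamma/N]$. A further $O(N^2)$ lots of $B^a$ shift that interval so that it covers $[-R,R]$.

The final position is an $O(N)$-Lipschitz function of $\pi_a$, and it equals $s_a$ at some target within $\gamma/N$ of $1/2$. Run Step 2 with these targets to a level $l=O(m)$, and then run Step 3 for each pod. This gives $|s'_a-s_a|\le2^{-m}$ for all $a$, using $O(m+rN^2)$ lots. □
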